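# Short Proofs of the Cutoff Rate Theorems for Hypothesis Testing Between Sources with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Csiszár [3] showed that, for independent and identically distributed (i.i.d.) observations, the $\beta$-cutoff rates of binary hypothesis testing are Rényi divergences of order $1/(1-\beta)$. Alajaji, Chen and Rached [1] proved that, for two arbitrary sources and every $\beta<0$, the forward $\beta$-cutoff rate is the liminf divergence rate of that order. Their proof uses Han's error exponent formula and the large deviation spectra of a twisted distribution.

We prove this theorem in full generality, directly from the definitions. The converse classifies each observation by the first of finitely many tests that rejects it, and applies Hölder's inequality to each class. We also give a short proof of the reverse cutoff rate formula. It assumes that the limit defining the log-likelihood large deviation spectrum exists and that $0<\beta<\beta_{\max}$, where $\beta_{\max}\le 1$ is the threshold for finiteness of the limsup divergence rate. Convexity of the spectrum is not needed.

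**Index Terms:** Hypothesis testing, forward and reverse $\beta$-cutoff rates, Rényi divergence rate, sources with memory, Hölder's inequality.

## 1 Introduction

In [3], Csiszár described the exponent functions of hypothesis testing through their best linear lower bounds. The intercept of the best bound of slope $\beta$ is called the forward $\beta$-cutoff rate for the error exponent ($\beta<0$), and the reverse $\beta$-cutoff rate for the correct exponent ($0<\beta<1$). For i.i.d. observations on a finite alphabet, he identified both with the Rényi divergence of order $1/(1-\beta)$.

The i.i.d. error exponent goes back to Hoeffding [7]. Information spectrum formulas for the exponents of general sources are due to Han [6] and to Nagaoka and Hayashi [13]. Cutoff rates for i.i.d. quantum states are derived from the corresponding exponent formulas in [9], [11]. The correct exponent for correlated states is found in [12] under additional assumptions, such as differentiability of the divergence rate.

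The closest work is that of Alajaji, Chen and Rached [1], whose theorems we reprove. Theirs is the only earlier proof of the forward formula for arbitrary sources that we know of. It first uses Han's formula to convert the cutoff rate into a support line of a large deviation spectrum. It then introduces a twisted distribution, and confines the log-likelihood ratio under that distribution by means of three further spectra and three auxiliary lemmas. Finally, it selects an interval of large twisted probability along a subsequence and changes measure back.

Our proof needs none of these steps. If $R_0$ is a forward achievable rate, the definition already supplies good tests for all type 2 exponents between $0$ and $R_0$. Finitely many of them, taken at equal spacing, bound the divergence through one elementary inequality (Lemma 1). The converse does not involve the likelihood ratio or the form of an optimal test. The other direction is Chernoff's classical bound [2].

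For the reverse problem, we obtain the upper bound on the cutoff rate for arbitrary sources. We obtain the matching lower bound when $0<\beta<\beta_{\max}$ and the limit defining the spectrum $\rho(R)$ exists for $R<0$. The manuscript version of [1], whose numbering we use, also assumes that $\rho$ is convex and that $R+\rho(R)$ has a zero. To our recollection, the journal version removes these two assumptions in a liminf formulation (see Remark 1), so we claim no priority for their removal.

Section 2 fixes the notation. Section 3 proves the forward formula, and Section 4 illustrates the key inequality. Sections 5 and 6 formulate and treat the reverse problem, and Section 7 concludes.

## 2 The Error Exponent for General Sources

Let $\mathbf X=\{X^n\}_{n\ge1}$ be the null hypothesis and $\bar{\mathbf X}=\{\bar X^n\}_{n\ge1}$ the alternative. Both $X^n$ and $\bar X^n$ take values in $\mathcal X^n$, where $\mathcal X$ is any measurable space. We write $P_n$ and $Q_n$ for their respective laws, and assume no relation between different values of $n$.

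Let $p_n,q_n$ be densities with respect to a common $\sigma$-finite measure, for example $P_n+Q_n$. All integrals are taken with respect to that measure, and all sets are measurable. Logarithms are natural, and $\log 0=-\infty$.

For $\alpha>0$, $\alpha\ne1$, put
$$
H_n(\alpha)=\int p_n^{\alpha}q_n^{1-\alpha},\qquad 
D_\alpha(X^n\|\bar X^n)=\frac{1}{\alpha-1}\log H_n(\alpha)\in[0,\infty].
$$
When $\alpha>1$, we set $H_n(\alpha)=\infty$ unless $P_n\ll Q_n$. Throughout, the order $\alpha$ and the slope $\beta$ are related by
$$
\alpha=\frac1{1-\beta},\qquad\text{so that}\qquad \alpha\beta=\alpha-1. \tag{1}
$$

An acceptance region $A_n\subseteq\mathcal X^n$ has type 1 error probability $\mu_n=P_n(A_n^c)$ and type 2 error probability $\lambda_n=Q_n(A_n)$.

**Definition 1** [1] Given $E>0$, a number $r$ is *$E$-achievable* if some sequence of acceptance regions satisfies
$$
\liminf_{n\to\infty}-\frac1n\log\mu_n\ge r
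\qquad\text{and}\qquad
\liminf_{n\to\infty}-\frac1n\log\lambda_n\ge E. \tag{2}
$$
The error exponent $D_e(E|\mathbf X\|\bar{\mathbf X})$ is the supremum of the $E$-achievable $r>0$, or $0$ if there are none.

## 3 Forward $\beta$-Cutoff Rate for Arbitrary Sources

**Definition 2** [1], [3] Given $\beta<0$, a number $R_0\ge0$ is *forward $\beta$-achievable* if
$$
D_e(E|\mathbf X\|\bar{\mathbf X})\ge\beta(E-R_0)\qquad\text{for all }E>0.
$$
The supremum of these numbers is the *forward $\beta$-cutoff rate* $R_0^{(f)}(\beta|\mathbf X\|\bar{\mathbf X})$.

The value $R_0=0$ always qualifies, since $D_e\ge 0$. The converse rests on the following lemma, in which the sets need not be nested.

**Lemma 1** *Let $0<\alpha<1$, and let $B_0,\dots,B_m$ be subsets of $\mathcal X^n$ with $B_0=\mathcal X^n$ and $B_m=\emptyset$. Then*
$$
H_n(\alpha)\le\sum_{j=1}^m P_n(B_j^c)^{\alpha}\,Q_n(B_{j-1})^{1-\alpha}.
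$$

**Proof:** Each point lies in $C_j=B_{j-1}\setminus B_j$, where $j$ is the first index for which $B_j$ does not contain it. Hence $C_1,\dots,C_m$ cover $\mathcal X^n$. By Hölder's inequality,
$$
\int_{C_j}p_n^\alpha q_n^{1-\alpha}\le P_n(C_j)^\alpha Q_n(C_j)^{1-\alpha}\le P_n(B_j^c)^\alpha Q_n(B_{j-1})^{1-\alpha}.
$$
Summing over $j$ proves the lemma. ∎

**Theorem 1 (Forward cutoff rate; Theorem 1 of [1]).** *For any two sources and any $\beta<0$,*
$$
R_0^{(f)}(\beta|\mathbf X\|\bar{\mathbf X})=\liminf_{n\to\infty}\frac1nD_{1/(1-\beta)}(X^n\|\bar X^n),
$$
*where the values $0$ and $\infty$ are allowed.*

**Proof:** Denote the right side by $d$. Here $0<\alpha<1$.

*1. Forward part: $R_0^{(f)}\ge d$.*

There is nothing to prove if $d=0$. Otherwise let $0<R_0<d$, so that $H_n(\alpha)\le e^{-n(1-\alpha)R_0}$ for all large $n$. Given $E>0$, put $r=\beta(E-R_0)$. By (1),
$$
\alpha r+(1-\alpha)E=(1-\alpha)R_0.
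$$
Take $A_n=\{e^{nr}p_n>e^{nE}q_n\}$. Since $\min\{u,v\}\le u^\alpha v^{1-\alpha}$ for $u,v\ge0$, we have for all large $n$
$$
e^{nr}\mu_n+e^{nE}\lambda_n=\int\min\{e^{nr}p_n,\,e^{nE}q_n\}\le e^{n(1-\alpha)R_0}H_n(\alpha)\le1 .
$$
Thus (2) holds, and $D_e(E|\mathbf X\|\bar{\mathbf X})\ge r$. So $R_0$ is forward $\beta$-achievable. Now let $R_0\uparrow d$.

*2. Converse part: $R_0^{(f)}\le d$.*

Let $R_0>0$ be forward $\beta$-achievable. Fix an integer $m\ge2$ and put $\delta=R_0/m$. For $0<j<m$, Definition 2 gives
$$
D_e(j\delta|\mathbf X\|\bar{\mathbf X})\ge|\beta|(m-j)\delta>0 .
$$
By Definition 1, there are therefore regions $A_{n,j}$ such that, for all large $n$,
$$
P_n(A_{n,j}^c)\le e^{-n|\beta|(m-j-1)\delta},\qquad Q_n(A_{n,j})\le e^{-n(j-1)\delta}. \tag{3}
$$
With $A_{n,0}=\mathcal X^n$ and $A_{n,m}=\emptyset$, the bounds (3) hold trivially for $j=0$ and $j=m$ as well.

There are finitely many $j$, so for large $n$ all these bounds hold together. Since $\alpha|\beta|=1-\alpha$, Lemma 1 yields
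$$
H_n(\alpha)\le\sum_{j=1}^m e^{-n(1-\alpha)[(m-j-1)+(j-2)]\delta}=m\,e^{-n(1-\alpha)(m-3)\delta}.
$$
Hence $d\ge(m-3)\delta=(1-3/m)R_0$. Letting $m\to\infty$ gives $d\ge R_0$. ∎

**Observations:**

**A.** In [1], Definition 2 is also written as $B_e(r|\mathbf X\|\bar{\mathbf X})\ge R_0+r/\beta$ for all $r>0$. Here $B_e$ is the supremum of the $E>0$ for which (2) can be met, or $0$ if there are none. Each form says that (2) can be met by every pair $r,E>0$ with $r<\beta(E-R_0)$, so the theorem covers both.

**B.** The Hölder step in Lemma 1 is the usual proof of data processing for a finite partition; see [5] for that inequality. What simplifies the converse is building the cells from the given tests. It matters that several tests are combined. Mosonyi and Hiai [10] showed that, for $\alpha<1$, two-cell partitions in general fail to attain the divergence rate even for i.i.d. sources.

**C.** Lemma 1 is related to the exact formulas that express $H_n(\alpha)$ as an integral of likelihood ratio tail probabilities [14], [8]. It has finitely many terms and accepts arbitrary tests. It therefore needs neither a Neyman–Pearson reduction nor uniform control over a continuum of thresholds. For orders above one, Wang and Yang [15] use a similar decomposition between successive rates in a problem on quantum channels.

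## 4 An Example for the Forward $\beta$-Cutoff Rate

**Example 1** *Gaussian memoryless sources:* Let the sources be i.i.d. $N(\theta,1)$ and $N(-\theta,1)$ with $\theta>0$, as in Example 2 of [1]. Then $\frac1nD_\alpha(X^n\|\bar X^n)=2\theta^2\alpha$.

For $0<j<m$, let $B_j$ be the event that the sample mean exceeds $(2j/m-1)\theta$, and take $B_0=\mathbb R^n$, $B_m=\emptyset$. The Gaussian tail bound gives
$$
P_n(B_j^c)\le e^{-2n\theta^2(1-j/m)^2},\qquad Q_n(B_j)\le e^{-2n\theta^2(j/m)^2}\qquad(0\le j\le m).
$$
Let $0<\alpha<1$. Lemma 1 and the inequality $\alpha u^2+(1-\alpha)v^2\ge\alpha(1-\alpha)(u+v)^2$ yield
$$
\frac1nD_\alpha(X^n\|\bar X^n)\ge2\theta^2\alpha\Big(1-\frac1m\Big)^2-\frac{\log m}{n(1-\alpha)} .
$$
As $n\to\infty$, this bound recovers $25\%$, $81\%$ and about $98\%$ of the true rate for $m=2$, $10$ and $100$.

## 5 The Correct Exponent and the Reverse Problem

**Definition 3** [1] Given $E>0$, a number $r$ is *$E$-unachievable* if some sequence of acceptance regions satisfies
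$$
\limsup_{n\to\infty}-\frac1n\log(1-\mu_n)\le r
\qquad\text{and}\qquad
\liminf_{n\to\infty}-\frac1n\log\lambda_n\ge E.
$$
The correct exponent $D_e^*(E|\mathbf X\|\bar{\mathbf X})$ is the infimum of the $E$-unachievable $r>0$.

**Definition 4** [1], [3] Given $\beta>0$, a number $R_0\ge0$ is *reverse $\beta$-achievable* if
$$
D_e^*(E|\mathbf X\|\bar{\mathbf X})\ge\beta(E-R_0)\qquad\text{for all }E>0.
$$
The infimum of these numbers is the *reverse $\beta$-cutoff rate* $R_0^{(r)}(\beta|\mathbf X\|\bar{\mathbf X})$.

In both definitions, $\inf\emptyset=\infty$. Following [1], we write
$$
\rho(R)=\lim_{n\to\infty}-\frac1n\log Q_n\Big\{\frac1n\log\frac{q_n}{p_n}\le R\Big\}
$$
whenever the limit exists in $[0,\infty]$. We also put
$$
\beta_{\max}=\sup\Big\{\beta\in(0,1):\ \limsup_{n\to\infty}\frac1nD_{1/(1-\gamma)}(X^n\|\bar X^n)<\infty\ \text{ for all }0<\gamma<\beta\Big\},
$$
with $\beta_{\max}=0$ if the set is empty.

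## 6 Reverse $\beta$-Cutoff Rate for Sources with Memory

In this section $0<\beta<1$, so that $\alpha>1$. We need only the following consequence of Definition 4.

**Lemma 2** *Let $R_0$ be reverse $\beta$-achievable. If $a>0$ and $\rho(-a)$ exists, then*
$$
\rho(-a)\ge\alpha a-(\alpha-1)R_0 .
$$

**Proof:** We may assume that $E=\rho(-a)$ is finite. The regions $A_n=\{p_n\ge e^{na}q_n\}$ satisfy $-\frac1n\log\lambda_n\to E$ and
$$
1\ge1-\mu_n=P_n(A_n)\ge e^{na}\lambda_n .
$$
Hence $E\ge a>0$, and every $r>E-a$ is $E$-unachievable. Therefore
$$
E-a\ge D_e^*(E|\mathbf X\|\bar{\mathbf X})\ge\beta(E-R_0).
$$
Solving for $E$ and using (1) proves the lemma. ∎

**Theorem 2 (Reverse cutoff rate; cf. Theorem 2 of [1]).** *For any two sources and $0<\beta<1$,*
$$
R_0^{(r)}(\beta|\mathbf X\|\bar{\mathbf X})\le\liminf_{n\to\infty}\frac1nD_{1/(1-\beta)}(X^n\|\bar X^n). \tag{4}
$$
*If $\rho(R)$ exists for every $R<0$ and $0<\beta<\beta_{\max}$, then also*
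$$
R_0^{(r)}(\beta|\mathbf X\|\bar{\mathbf X})\ge\limsup_{n\to\infty}\frac1nD_{1/(1-\beta)}(X^n\|\bar X^n). \tag{5}
$$
*Under these two conditions, the divergence rate therefore exists and equals the reverse $\beta$-cutoff rate.*

The first part of the proof is the standard strong converse bound (see, e.g., Remark III.8 of [10]). The second uses the slicing and moment truncation familiar from the upper bound in Varadhan's lemma [4, Section 4.3]. Slicing is also used in [1], under the twisted distribution.

**Proof:** Write $L_n=p_n/q_n$, which is defined $Q_n$-almost surely, and let $\mathbb E$ denote expectation under $Q_n$. When $P_n\ll Q_n$, we have $H_n(s)=\mathbb E[L_n^s]$ for every $s>1$.

*1. Forward part: inequality (4).*

We may assume that the right side of (4) is finite. Let $R_0$ be any larger real number. For infinitely many $n$ we have $H_n(\alpha)\le e^{n(\alpha-1)R_0}$, and in particular $P_n\ll Q_n$. For these $n$ and any region $A_n$, Hölder's inequality with $1/\alpha+\beta=1$ gives
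$$
1-\mu_n=\mathbb E[L_n\mathbf 1_{A_n}]\le H_n(\alpha)^{1/\alpha}\lambda_n^{\beta}\le e^{n\beta R_0}\lambda_n^\beta. \tag{6}
$$
Every $E$-unachievable $r$ thus satisfies $r\ge\beta(E-R_0)$. So $R_0$ is reverse $\beta$-achievable, and (4) follows.

*2. Converse part: inequality (5).*

Let $R_0$ be reverse $\beta$-achievable; if there is no such number, (5) is trivial. Since $\beta<\beta_{\max}$, there are $\alpha'>\alpha$ and $0<K<\infty$ such that
$$
H_n(\alpha')\le e^{nK} \tag{7}
$$
for all large $n$. In particular, $P_n\ll Q_n$ for these $n$.

Fix $\delta>0$ and an integer $m$ with $(\alpha'-\alpha)m\delta\ge K$. Then
$$
L_n^\alpha\le e^{n\alpha\delta}+\sum_{j=1}^{m-1}e^{n\alpha(j+1)\delta}\,\mathbf 1\{L_n\ge e^{nj\delta}\}+e^{-nK}L_n^{\alpha'} .
$$
Indeed, the first term suffices when $L_n<e^{n\delta}$, the $j$th summand when $e^{nj\delta}\le L_n<e^{n(j+1)\delta}$, and the last term when $L_n\ge e^{nm\delta}$. Taking expectations and using (7) gives
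$$
H_n(\alpha)\le e^{n\alpha\delta}+\sum_{j=1}^{m-1}e^{n\alpha(j+1)\delta}\,Q_n\{L_n\ge e^{nj\delta}\}+1. \tag{8}
$$
By Lemma 2, the $j$th summand has exponential growth rate
$$
\alpha(j+1)\delta-\rho(-j\delta)\le(\alpha-1)R_0+\alpha\delta .
$$
The growth rates of the first and last terms obey the same bound, because $R_0\ge0$. The number of terms does not depend on $n$, so
$$
\limsup_{n\to\infty}\frac1nD_\alpha(X^n\|\bar X^n)\le R_0+\frac{\alpha\delta}{\alpha-1}.
$$
Letting $\delta\downarrow0$ and taking the infimum over $R_0$ proves (5). ∎

Neither condition for (5) can simply be omitted. In the next two examples, both laws are supported on two distinct points $a_n,b_n$, and $Q_n(a_n)\to1$. Any sequence of regions with a positive type 2 exponent must then eventually exclude $a_n$.

**Example 2** *A spectrum without a limit:* Let $(P_n(b_n),Q_n(b_n))$ equal $(e^{-n},e^{-3n})$ for even $n$ and $(e^{-2n},e^{-5n})$ for odd $n$. Since $L_n\le e^{3n}$, we have $\beta_{\max}=1$. Also $H_n(2)=e^n+1+o(1)$, so the divergence rate of order $2$ is $1$.

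The odd values of $n$ show that $D_e^*(E|\mathbf X\|\bar{\mathbf X})\ge2$ for all $E>0$. If $E>3$, the regions must also exclude $b_n$ for large even $n$, and so $D_e^*(E|\mathbf X\|\bar{\mathbf X})=\infty$. Hence $D_e^*(E|\mathbf X\|\bar{\mathbf X})\ge E/2$ for all $E>0$, and the reverse $\frac12$-cutoff rate is $0$.

**Example 3** *Slopes beyond $\beta_{\max}$:* Let $P_n(b_n)=e^{-n^2}$ and $Q_n(b_n)=e^{-2n^2}$. Then $\rho(R)=\infty$ for every $R<0$, and $D_e^*(E|\mathbf X\|\bar{\mathbf X})=\infty$ for every $E>0$. All reverse cutoff rates are therefore $0$. However, $H_n(\alpha)=e^{(\alpha-2)n^2}+1+o(1)$. Thus $\beta_{\max}=\frac12$, and the divergence rate is infinite for $\frac12<\beta<1$.

**Remark 1:** Suppose that $\rho(R)$ exists for $R<0$, but replace $\beta<\beta_{\max}$ by the weaker assumption that $\liminf_n\frac1nD_{\alpha'}(X^n\|\bar X^n)<\infty$ for some $\alpha'>\alpha$. Then (7), and hence (8), hold for infinitely many $n$. The same argument, together with (4), gives
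$$
R_0^{(r)}(\beta|\mathbf X\|\bar{\mathbf X})=\liminf_{n\to\infty}\frac1nD_{1/(1-\beta)}(X^n\|\bar X^n).
$$

**Remark 2:** Both theorems remain true if randomized tests $T_n:\mathcal X^n\to[0,1]$ are allowed. Replacing $T_n$ by the region $\{T_n\ge\frac12\}$ at most doubles each error probability, so $D_e$ is unchanged. For Theorem 2, inequality (6) holds with $T_n$ in place of $\mathbf 1_{A_n}$ because $T_n^{1/\beta}\le T_n$, and the tests used in Lemma 2 remain available.

## 7 Conclusions

For arbitrary sources and every $\beta<0$, the forward cutoff rate formula of [1] follows from Chernoff's bound and from Hölder's inequality on a cover built from finitely many tests. The reverse formula follows from Hölder's inequality and threshold tests, provided that $\rho(R)$ exists for $R<0$ and $0<\beta<\beta_{\max}$. Neither proof requires a formula for the exponent function or a twisted distribution.

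Since Lemma 1 makes no use of the structure of the tests, it may also be useful for composite or constrained testing problems in which optimal tests are not known.
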